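# A Short Convergence Proof for the Quasiconcave Minimization Method for Linear Two-Level Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The branch and bound method of Tuy, Migdalas and Värbrand for linear two-level programs is considered. Its convergence theorem is proved under the original assumptions, for every exhaustive subdivision rule, by squeezing one scalar between two approximations of a support function. The companion theorem on the incumbents is shown to be false as stated. It holds once one further candidate is tested in each iteration.

**Key words.** Linear two-level program, quasiconcave minimization, branch and bound, conical subdivision, support function, convergence.

## 1. Introduction

In a linear two-level program a leader chooses a vector $x$, and a follower answers with an optimal solution $y$ of a linear program depending on $x$. The leader's cost involves both decisions. Although all the data are linear, the admissible pairs generally form a nonconvex set.

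Conical methods for nonconvex problems go back to Tuy [9]. Thoai and Tuy [8] obtained convergence by making nested cones shrink to rays. Horst, Thoai and Benson [3] combined conical partitions with polyhedral outer approximation. Jaumard and Meyer [4] and Locatelli [5] analysed $\omega$-subdivision, in which the cones need not shrink.

Duality has entered two-level programming in several ways. Anandalingam and White [1] penalized the follower's duality gap. The vertices of the follower's dual polyhedron are a standard tool, used recently by Buchheim and Duer [2]. Tuy, Migdalas and Värbrand [10] treated the problem as a reverse convex program. In [11] they applied a duality of Thach and Tuy (see also Thach [7]) to obtain a quasiconcave minimization problem, which they solved by conical branch and bound. The objective is discontinuous and is infinite on most of the feasible set, so convergence of the bounds needs its own proof.

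The problem in question is

$$
\textbf{[P]}\qquad \min\{c_1^Tx+d_1^Ty:\ x\ge0,\ A_1x+B_1y\le g_1,\ y\text{ solves }\mathbf{R(x)}\},
$$

$$
\textbf{[R(x)]}\qquad \varphi(x)=\min\{d_2^Ty:\ y\ge0,\ A_2x+B_2y\le g_2\},
$$

where $x\in R^p$, $y\in R^q$ and $g_2\in R^m$.

This paper gives a simpler proof of the main result of [11], its convergence theorem (Theorem 2 there and here). The original proof, the only one we know, uses a parametric study of the objective along rays, the boundary of a second polar set, and simplices with vertices at infinity. We keep the classical plan of following a nested sequence of cones, but replace these tools by the single inequality (8). Neither quasiconcavity nor any lemma of [10] or [11] is used.

Sections 2–4 set up the method and reprove the equivalence theorem of [11]. Section 5 proves convergence. Theorem 3 of [11] further asserts that cluster points of the incumbents are optimal. This is false as stated: we prove a corrected version in Section 5 and give a counterexample in Section 6.

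## 2. The Equivalent Problem on the Polar Set

Write $u=(x,y)$, $c=(c_1,d_1)$ and

$$
D=\{u\ge0: A_ix+B_iy\le g_i,\ i=1,2\},\qquad C=\{u:\varphi(x)\le d_2^Ty\}.
$$

Then $D\subset C$, and the feasible points of (**P**) are the points of $D$ with $\varphi(x)=d_2^Ty$. The assumptions of [11] are in force throughout:

- **(A1)** $D$ is nonempty and bounded.
- **(A2)** $\varphi$ is finite everywhere.
- **(A3)** $d_2\ne0$, and the rows of $A_2$ are linearly independent.
- **(A4)** A vertex $u^0$ minimizing $c^Tu$ over $D$ has been chosen, and it is infeasible for (**P**). (Otherwise it solves the problem.)

Put $\hat D=D-u^0$ and $\hat C=C-u^0$, and let $\hat C^*=\{v:\langle v,u\rangle\le1\ \forall u\in\hat C\}$ be the polar of $\hat C$. Let $a^0=(0,-d_2)$, and let $a^1,\dots,a^m$ be the rows of $A_2$, each extended by $q$ zeros. Set

$$
M_0=cone(a^0,\dots,a^m),\qquad T_0=[a^0,\dots,a^m].
$$

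By (A3), $T_0$ is a simplex not containing $0$.

Let $V$ be the finite set of vertices of $\{t\ge0:-B_2^Tt\le d_2\}$. Linear programming duality gives

$$
d_2^Ty-\varphi(x)=\min_{t\in V}G(u,t),\qquad G(u,t):=d_2^Ty-\langle A_2x-g_2,t\rangle. \tag{1}
$$

For $t\in V$ we have $G(u^0,t)>0$ by (A4), and the vector $v(t):=(A_2^Tt,-d_2)/G(u^0,t)\in M_0$ satisfies

$$
\langle v(t),u\rangle=1-\frac{G(u^0+u,t)}{G(u^0,t)}. \tag{2}
$$

Thus $\hat C=\{u:\langle v(t),u\rangle\le1\ \forall t\in V\}$. The polar of the polar of a set is the closed convex hull of that set and the origin [6, Section 14], so

$$
\hat C^*=conv(\{0\}\cup\{v(t):t\in V\})\subset M_0. \tag{3}
$$

With $\min\emptyset=+\infty$, define

$$
f(v)=\min\{c^Tu:u\in\hat D,\ \langle v,u\rangle\ge1\}. \tag{4}
$$

This function is quasiconcave, since each set $\{f>a\}$ is defined by strict linear inequalities. Consider the problems

$$
[\hat{\mathbf Q}]\quad\min\{c^Tu:u\in\hat D\setminus int\,\hat C\},\qquad\quad
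[\mathbf{QCM}]\quad\min\{f(v):v\in\hat C^*\}.
$$

THEOREM 1. *A point $u$ is feasible for $(\hat{\mathbf Q})$ exactly when $u^0+u$ is feasible for $(\mathbf P)$. Problems $(\hat{\mathbf Q})$ and $(\mathbf{QCM})$ have the same optimal value $\gamma$. If $\gamma<+\infty$, it is attained, and for each solution $v$ of $(\mathbf{QCM})$ every minimizer in* (4) *solves $(\hat{\mathbf Q})$.*

*Proof.* Let $u\in\hat D$. By (1) and (2), both feasibility conditions say that $\langle v(t),u\rangle\ge1$ for some $t\in V$. By (3), this means that $\langle v,u\rangle\ge1$ for some $v\in\hat C^*$. Hence $(\hat{\mathbf Q})$ and $(\mathbf{QCM})$ both amount to minimizing $c^Tu$ over the compact set

$$
Z=\{(v,u)\in\hat C^*\times\hat D:\langle v,u\rangle\ge1\}.\qquad\square
$$

The support function $\sigma(v)=\max\{\langle v,u\rangle:u\in\hat D\}$ is nonnegative, continuous and positively homogeneous. Since $\hat D\subset\hat C$,

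$$
\sigma(v)\le1\qquad\forall v\in\hat C^*. \tag{5}
$$

## 3. Outline of the Method

The method of [11] maintains a list of subcones of $M_0$, a polytope $S$ approximating $\hat C^*$, and the best known value $\alpha$ of $f$ on $\hat C^*$.

### 3.1. BRANCHING

Each cone $M$ is spanned by a simplex $T=[v^0,\dots,v^m]\subset T_0$, its *base*. Splitting $T$ into finitely many simplices splits $M$ into its *sons*. A subdivision rule is *exhaustive* if the diameters of the bases tend to zero along every infinite sequence of successive sons. An example is *bisection*, which splits $T$ at the midpoint of a longest edge.

### 3.2. BOUNDING

For a cone $M$, solve the linear program

$$
\mu(M)=\max\Big\{\sum_i\lambda_i\sigma(v^i):\ \lambda\ge0,\ \sum_i\lambda_iv^i\in S\Big\}, \tag{6}
$$

where $\max\emptyset=-\infty$. Put $\omega(M)=\sum_i\lambda_iv^i$ for an optimal $\lambda$. If $\mu(M)\ge1$, let

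$$
\nu(M)=\min\Big\{f\Big(\frac{\mu(M)\,v^i}{\sigma(v^i)}\Big):\sigma(v^i)>0\Big\}.
$$

The bound $\beta(M)$ is the larger of $\nu(M)$ and the bound of the father of $M$, with $\beta(M_0)=\nu(M_0)$.

These are the quantities (12)–(14) of [11]. There the generators are scaled to $v^i/\sigma(v^i)$ and lie at infinity when $\sigma(v^i)=0$. In (6) such a generator simply has objective coefficient zero.

PROPOSITION 1. *If $v\in S\cap M$ and $f(v)<+\infty$, then $\mu(M)\ge1$ and $\nu(M)\le f(v)$.*

*Proof.* Write $\mu=\mu(M)$ and $v=\sum_i\lambda_iv^i$ with $\lambda\ge0$. If $u$ attains $f(v)$, then

$$
1\le\sum_i\lambda_i\langle v^i,u\rangle\le\sum_i\lambda_i\sigma(v^i)\le\mu .
$$

Let $r$ be the largest ratio $\langle v^i,u\rangle/\sigma(v^i)$ among the indices with $\sigma(v^i)>0$. Then $\langle v^i,u\rangle\le r\sigma(v^i)$ for all $i$, so $r>0$ and $1\le r\mu$. For an index attaining $r$, this gives $f(\mu v^i/\sigma(v^i))\le c^Tu=f(v)$. □

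### 3.3. CUTS AND CANDIDATES

For $\omega\ne0$ let $\rho(\omega)=\sup\{\langle\omega,u\rangle:u\in\hat C\}$, which is positive because $0\in int\,\hat C$. It is computed by a linear program with the fixed constraints

$$
u=(x,y)-u^0,\qquad A_2x+B_2z\le g_2,\qquad d_2^Tz\le d_2^Ty,\qquad z\ge0 .
$$

The point $\omega/\rho(\omega)\in\hat C^*$ is the *candidate* for the incumbent.

If $1<\rho(\omega)<+\infty$, a basic optimal solution supplies $\bar u\in\hat C$ and the *cut* $\langle\bar u,v\rangle\le1$. The case $\rho(\omega)=+\infty$ is not discussed in [11]. The simplex method then supplies an unbounded direction $\bar u$, and we take the cut $\langle\bar u,v\rangle\le0$ and the candidate $0$.

In either case the cut holds on $\hat C^*$ and fails at $\omega$. The constraints have finitely many bases, so only finitely many cuts are possible.

## 4. The Algorithm

Choose an exhaustive subdivision rule and a polytope $S$ containing $\hat C^*$, or at least one solution of (**QCM**). If an incumbent $\tilde v\in\hat C^*$ is known, put $\alpha=f(\tilde v)$, and otherwise put $\alpha=+\infty$. The list initially consists of $M_0$.

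*Step 1:* Using the current $S$, compute $\mu(M)$ for each listed cone, and also $\omega(M)$ and $\beta(M)$ when $\mu(M)\ge1$.

*Step 2:* Remove the cones with $\mu(M)<1$ or $\beta(M)\ge\alpha$. Stop if none is left.

*Step 3:* Select a listed cone $\bar M$ with least $\beta$, and put $\bar\omega=\omega(\bar M)$. If the candidate $\bar\omega/\rho(\bar\omega)$ has value below $\alpha$, make it the incumbent and update $\alpha$. If $\bar\omega\notin\hat C^*$, add its cut to $S$.

*Step 4:* Replace $\bar M$ by its sons and return to *Step 1*.

REMARK. The proofs below use only that $\alpha$ never increases and that $\alpha\ge\gamma$. Further candidates from $\hat C^*$ may therefore be tested freely.

## 5. Convergence

Let $M_k$ be the cone selected at iteration $k=0,1,\dots$, and let $T_k$ be its base. Write $\mu_k$, $\omega^k$ and $\nu_k$ for its data at that iteration.

PROPOSITION 2. *If the algorithm stops, then $\alpha=\gamma$. Every $\nu_k$ is finite and at most $\gamma$. All but finitely many $\omega^k$ lie in $\hat C^*$.*

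*Proof.* Suppose $\alpha>\gamma$. The initial $S$ contains a solution of (**QCM**), and no cut removes it. Apply Proposition 1 to any cone containing this solution and to its ancestors. Such a cone has $\mu\ge1$ and $\beta\le\gamma<\alpha$, so none has been removed in Step 2. Hence one of them is still listed, the algorithm continues, and $\nu_k\le\beta(M_k)\le\gamma<\alpha$. If instead $\alpha=\gamma$, Step 2 ensures $\nu_k\le\beta(M_k)<\gamma$.

Finally, $\omega^k$ satisfies all earlier cuts. Each $\omega^k\notin\hat C^*$ therefore produces a new cut, which can happen only finitely often. □

The computation of $\nu_k$ thus yields a vertex $z^k$ of $T_k$ and a point $\hat u^k\in\hat D$ with

$$
\mu_k\langle z^k,\hat u^k\rangle\ge\sigma(z^k),\qquad c^T\hat u^k=\nu_k\le\gamma. \tag{7}
$$

THEOREM 2. *Assume* (A1)–(A4) *and an exhaustive subdivision rule. An infinite run contains an infinite sequence of cones $M_{k_r}$, each a son of the preceding one. Along every such sequence, $\omega^{k_r}$ converges to a global optimal solution of $(\mathbf{QCM})$. Moreover, $\gamma<+\infty$, and every cluster point of $\{\hat u^{k_r}\}$ solves $(\hat{\mathbf Q})$.*

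*Proof.* The selected cones form an infinite, finitely branching tree, which has an infinite path by König's lemma. Let $k$ run along any such path. The bases $T_k$ shrink to a point $v^*\in T_0$, and $v^*\ne0$.

Put $s_k=1/\sum_i\lambda_i$, where $\lambda$ is the solution of (6) defining $\omega^k$. The sum is positive because $\mu_k\ge1$. Then $s_k\omega^k\in T_k$, and $s_k\mu_k$ is a weighted mean of the values of $\sigma$ at the vertices of $T_k$. For large $k$, Proposition 2 and (5) give $\sigma(\omega^k)\le1\le\mu_k$, that is,

$$
\sigma(s_k\omega^k)\ \le\ s_k\ \le\ s_k\mu_k. \tag{8}
$$

Both outer terms tend to $\sigma(v^*)$, and hence so does $s_k$. This limit is positive, since $\omega^k$ is bounded and $s_k\omega^k\to v^*\ne0$. Dividing by $s_k$, we obtain

$$
\mu_k\to1,\qquad\omega^k\to\omega^*:=v^*/\sigma(v^*)\in\hat C^*.
$$

Let $u^*$ be any cluster point of $\{\hat u^k\}$ in the compact set $\hat D$. Since $z^k\to v^*$, (7) gives $\langle\omega^*,u^*\rangle\ge1$ and $c^Tu^*\le\gamma$. Thus $(\omega^*,u^*)$ lies in $Z$ and minimizes $c^Tu$ there. So $\gamma$ is finite, $\omega^*$ solves (**QCM**), and $u^*$ solves $(\hat{\mathbf Q})$. □

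COROLLARY 1. *In an infinite run, every cluster point of the whole sequence $\{\omega^k\}$ solves $(\mathbf{QCM})$.*

*Proof.* For $\varepsilon>0$, the selected cones with $diam\,T_k\ge\varepsilon$ form a subtree with no infinite path, hence a finite one. Thus $diam\,T_k\to0$. Every subsequence therefore has a further subsequence along which $T_k$ tends to a point. The preceding proof used no other property of the path. □

The incumbents need one more candidate. Let $t^k\in V$ minimize $G(u^0+\hat u^k,t)$. This is a basic optimal dual solution of the follower's problem at the $x$-part of $u^0+\hat u^k$. The point $v(t^k)$ extends the construction of [11, Proposition 6] to points that need not be feasible for (**P**).

THEOREM 3. *Under the assumptions of Theorem 2, suppose that Step 3 also tests the candidate $v(t^k)$. Then in every infinite run the incumbent solves $(\mathbf{QCM})$ from some iteration on.*

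*Proof.* By Theorem 2 and the finiteness of $V$, there is a subsequence along which $\hat u^k$ tends to a solution $u^*$ of $(\hat{\mathbf Q})$ and $t^k$ equals a fixed $t$. By continuity, $t$ minimizes $G(u^0+u^*,\cdot)$ over $V$. This minimum is zero by (1), since $u^0+u^*$ is feasible for (**P**). Now (2) gives $\langle v(t),u^*\rangle=1$, so $f(v(t))=\gamma$. Hence $\alpha=\gamma$ as soon as $v(t)$ has been tested. □

## 6. Illustrative Counterexample

Without the extra candidate, the algorithm can run forever with a fixed, nonoptimal incumbent. Let the follower solve

$$
\begin{aligned}
\min_{y\ge0}\quad&y_1\\
\text{s.t.}\quad&x_1-2y_1+y_2\le2,\\
&x_1+x_2+x_3+4y_1-4y_2\le15 .
\end{aligned}
$$

The leader minimizes $-y_1-y_2$, subject to linear constraints describing the triangle with vertices

$$
u^0=(0,13,0,2,2),\qquad u'=(2,12,0,0,0),\qquad u''=(6,0,0,2,0).
$$

These points satisfy the follower's constraints, so $D$ is this triangle. Their costs are $-4$, $0$ and $-2$.

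*Preliminary transformations*

The follower's dual polyhedron is the triangle with vertex set $V=\{(0,0),(\frac12,0),(1,\frac14)\}$, and $G(u^0,t)=2(1+t_1+t_2)$. Thus (A1)–(A4) hold. Write the points of $T_0$ as

$$
w=a^0+X(a^1-a^0)+Y(a^2-a^1)=(X,Y,Y,X-1,0),\qquad0\le Y\le X\le1 .
$$

The vectors $a^1-a^0$ and $a^2-a^1$ are orthogonal and equally long, so bisection can be carried out in the $(X,Y)$-plane.

By (3), $\hat C^*$ is the simplex $\{\theta w:0\le\theta\le\frac12,\ w\in\Gamma\}$, where $\Gamma$ is the triangle with $(X,Y)$-vertices

$$
(0,0),\qquad w^\circ=(\tfrac13,0),\qquad(\tfrac59,\tfrac19).
$$

Put $\psi=3X-6Y-1$, so that $\psi\le0$ on $\Gamma$. For $w\in T_0$,

$$
\langle w,u'-u^0\rangle=2-Y,\qquad\langle w,u''-u^0\rangle=2-Y+2\psi,
$$

$$
\sigma(w)=2-Y+2\max\{\psi,0\}\ge1 .
$$

On $\hat C^*$, therefore, $f(\theta w)$ is finite only when $\theta=\frac12$ and $Y=0$. It then equals $2$ if $w=w^\circ$, and $4$ otherwise. So $\gamma=2$, and the only optimal solution is $\frac12w^\circ$.

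*Initialization*

Use bisection and take $S=\hat C^*$, so that no cut is ever made. Start with $\tilde v=\frac12a^0$ and $\alpha=4$. This is the incumbent that [11] constructs from the feasible point $u'$ and its optimal dual solution $t=0$.

*Iterations*

We claim that no $\omega^k$ lies on the ray through $w^\circ$. Only bases $T$ containing $w^\circ$ need be examined.

Bisection produces right isosceles triangles with dyadic vertices. Hence $T$ has an edge from $(b,0)$ to $(b+h,0)$, where $b<\frac13<b+h$ and both $1/h$ and $b/h$ are integers. The third vertex is $(b,h)$, $(b+h,h)$ or $(b+\frac h2,\frac h2)$.

In each case $\psi$ is negative at the third vertex and at $(b,0)$. At $(b+h,0)$ it equals $nh$ for an integer $n\ge1$. The objective of (6), which interpolates $\sigma$ at the vertices, is therefore given on $T$ by

$$
\ell=2-Y+2n(X-b-\kappa Y),
$$

where $\kappa=0$ in the first case and $\kappa=1$ in the other two.

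A short step from $w^\circ$ in the direction $(2,1)$ stays in $T\cap\Gamma$. The derivative of $\ell$ in this direction is $-1+2n(2-\kappa)\ge1$. Some $w\in T\cap\Gamma$ thus has $\ell(w)>\ell(w^\circ)>0$, and $\frac12w$ is better in (6) than every feasible point on the ray through $w^\circ$. This proves the claim.

Every candidate consequently has value at least $4$. Testing the subdivision points too, as [11, Section 4.4] allows, does not help, since they are dyadic and $w^\circ$ is not. So $\alpha=4>\gamma$ forever, and the run is infinite by Proposition 2. The only cluster point of the incumbents is the nonoptimal point $\frac12a^0$.

This refutes Theorem 3 of [11]. Its proof assumes that a cone containing infinitely many terms of the incumbent sequence must be split, which need not happen when those terms coincide. The points $\omega^k$ still converge to $\frac12w^\circ$, by Corollary 1.
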